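# Online Learning Without Prior Information from Partial Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** An online learner that knows neither the size of the comparison point nor the size of the gradients can still have nearly optimal regret, provided that the largest gradient so far grows by a bounded factor per round. This guarantee assumes that every gradient is read in full. We show that it fails if even one linear measurement is missing, however close the growth factor is to 1, and we find the frontier that replaces it. With $r<d$ measurements per round, or with bandit feedback, the trade-off of Cutkosky and Boahen reappears one exponential higher, and we determine the leading constant in its exponent. With erased or subsampled gradients the cost is polynomial, and we determine its degree. One family of algorithms, which is not told the growth factor, attains these bounds. It also recovers the original frontier when growth is measured against a short window of recent gradients.

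## 1. Problem Definition and Prior Work

In round $t$ of online convex optimization, a learner plays $w_t\in\mathbb R^d$ and pays $\ell_t(w_t)$ for a convex loss $\ell_t$. Its regret against a point $u$ is
$$R_T(u)=\sum_{t=1}^T\ell_t(w_t)-\ell_t(u).$$
Let $g_t$ be a subgradient of $\ell_t$ at $w_t$, and let $L_t=\max_{s\le t}\|g_s\|$. If a bound $L\ge L_T$ is known, regret $\tilde O(L\|u\|\sqrt T+L)$ is possible for all $u$ at once (McMahan and Orabona, 2014). Cutkosky and Boahen (2016, 2017) showed that the price of not knowing $L$ depends on the growth factor $\rho=\max_tL_t/L_{t-1}$. For $k\ge1$ and $\gamma\in(1/2,1]$, the second paper obtains regret of order
$$kL\|u\|\sqrt T\log^\gamma(e+T\|u\|)+L\exp\Big[O\Big(\big(\rho/\gamma k^2\big)^{1/(2\gamma-1)}\Big)\Big],\tag{1}$$
together with a lower bound of the same form. Later work removes the dependence on $\rho$ at a polynomial price. That price is $L\|u\|^3+L\sqrt T$ in Cutkosky (2019) and Mhammedi and Koolen (2020), and $\|u\|^2+L^2$ in Cutkosky and Mhammedi (2024).

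All of these learners see $g_t$. Many others see only a few directional derivatives, a few coordinates, or the value of the loss. The usual remedy is to run the same algorithm on unbiased estimates, an approach well developed for gradients of known size (Jun and Orabona, 2019; van der Hoeven et al., 2020; Jacobsen et al., 2026). It does not preserve (1), because the estimates can jump when the gradients do not. We ask what slow growth is worth to a learner who cannot fully observe it. To our knowledge, this question has not been studied.

We first show that no algorithm preserves (1). We then allow an extra term $L\|u\|f(\|u\|)$ in the regret, and find how large $f$ must be if the regret at the origin is to remain $O(L)$. The answer is as follows, up to a factor arbitrarily close to 1 in the exponent.

| Feedback | Threshold for $f(x)$ |
|---|---|
| $r<d$ linear measurements, or bandit feedback ($r=1$) | $\exp\sqrt{(2/r)\log\rho\,\log x}$ |
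| Random sketches whose most often missed direction is missed with probability $q$ | $x^{\log\rho/\log(1/q)}$ |

We also find the trade-off between $f$ and the regret at the origin.

Our lower bounds end with the construction of Cutkosky and Boahen: a long run of small gradients followed by one large gradient. Unseen large losses also drive the lower bounds of Hadiji and Stoltz (2023) and Carmon and Hinder (2024), in stochastic problems with no growth condition. Our algorithm builds on the artificial constraints of Cutkosky (2019) and on the projection reduction of Cutkosky and Orabona (2018) and Cutkosky (2020).

## 2. Notation and Setup

Norms are Euclidean, $w^{(1)}$ is the first coordinate of $w$, and $\Lambda=\log(e+T\|u\|)$. The losses are *$\rho$-slow*, for $\rho>1$, if $L_t\le\rho L_{t-1}$ for all $t\ge2$. We write $L$ for any constant such that $L_T\le L$ surely. The learner is not told $L$.

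The first gradient is nonzero and is shown in full, since a growth condition says nothing to a learner who has missed its starting point. For $t\ge2$ we consider three kinds of feedback.

- **Chosen measurements.** The learner picks an orthogonal projection $A_t$ of rank $r$, where $1\le r<d$, and sees $A_tg_t$. The choice may be random and may depend on the past.
- **Random sketches.** The orthogonal projections $A_t$ are i.i.d. with a known law, and the learner sees $A_t$ and $A_tg_t$. We put $q=\sup_{v\ne0}\Pr(A_tv=0)$ and assume $q<1$.
- **Bandit feedback.** The losses are linear, $d\ge2$, and the learner sees $g_t\cdot w_t$. The adversary picks $g_t$ knowing the earlier plays but not $w_t$. Here we set $r=1$.

In the first two models, our upper bounds allow $g_t$ to depend on $w_t$ and on the past, but not on $A_t$. Our lower bounds in these models use convex losses fixed in advance. All plays are assumed integrable whenever the gradients are bounded.

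**Definition 1.** An algorithm has *rate* $B$ and *penalty* $P\ge1$, both nondecreasing in $T$, if
$$\mathbb E R_T(u)\le L\|u\|\,B(T,\|u\|)+L\,P(T)$$
for all $T$, all $u$, and all $\rho$-slow losses. It has *overhead* $f$ if $B(T,x)=K\big(\sqrt T\log(e+Tx)+f(x)\big)$ for a constant $K\ge1$ that does not depend on $\rho$. We write $P(\infty)=\sup_TP(T)$.

The lower bounds hold even for algorithms that know $\rho$. Proofs not given in the text are in the appendices.

## 3. Lower Bounds from Hidden Growth

A $\rho$-slow adversary who wants to play a gradient of norm $J$ must first climb through the norms $\dots,J/\rho^2,J/\rho$. With partial feedback, there is a small chance that the whole climb looks like harmless noise. The adversary then returns to gradients of norm 1 and draws the learner far from the origin. Finally it plays the gradient of norm $J$, which is legal but which the learner had no reason to expect.

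### 3.1 Failure of the original frontier

The chance of an unseen climb is only quasi-polynomially small in $J$. The distance that a learner obeying (1) must travel in $J$ rounds is much larger than the reciprocal of that chance.

**Theorem 2.** Fix $\rho>1$ and $k,\gamma>0$. Consider chosen measurements, bandit feedback, or random sketches with $\Pr(A_t\ne I)>0$. Any algorithm with rate $k\sqrt T\log^\gamma(e+Tx)$ has
$$P(T)\ge\exp\Big[\tfrac12\big(\sqrt T/100k\big)^{1/\gamma}\Big]\qquad\text{for all large }T.$$

The exponent has the same order as the one that Cutkosky and Boahen (2017) obtain with no growth condition at all. The theorem applies even when $\rho=1.001$ and the learner chooses $d-1$ measurements in every round.

### 3.2 Trade-offs for chosen measurements and bandits

A gradient of norm $s$ passes for one of norm 1 under $r$ measurements with probability about $s^{-r}$. A whole climb is therefore hidden with probability about $\Pi(J)^r$, where
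$$\Pi(J)=\prod_{i\ge1}\min(1,\rho^i/J).$$
This leads to the exponent
$$\Gamma(\rho)=\begin{cases}\Big(1-\dfrac1{2\gamma}\Big)\Big(\dfrac{\log\rho}{\gamma rk^2}\Big)^{1/(2\gamma-1)}&\text{if }\frac12<\gamma<1,\\[3mm]\log\rho\cdot\displaystyle\max_{m\in\{1,2,\dots\}}\Big(\frac mk-r\binom m2\Big)&\text{if }\gamma=1.\end{cases}$$

**Theorem 3.** Consider chosen measurements or bandit feedback, and an algorithm with overhead $f(x)=\exp(k\log^\gamma(1+x))$, where $k>0$.

1. If $\gamma\in(1/2,1]$, then $\log P(\infty)\ge(1-o(1))\Gamma(\rho)$ as $\rho\to\infty$.
2. If $\gamma=1/2$ and $\log\rho>rk^2/2$, then $P(\infty)=\infty$.

For $\gamma<1$ this has the shape of (1), including its singularity at $\gamma=1/2$. The factor $k\log^\gamma\|u\|$ has moved into an exponent, and $\rho$ has become $(\log\rho)/r$. The dimension does not appear in $\Gamma$.

### 3.3 Trade-offs for random sketches

If some direction is missed entirely with positive probability, each step of the climb costs the adversary only a constant factor.

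**Theorem 4.** Consider random sketches with $0<q<1$, and put $\alpha=\log(1/q)/\log\rho$. Any algorithm with overhead $(1+x)^k$, where $k>0$, has $P(T)\ge T^{1/k-\alpha-o(1)}$.

For erasures, $q$ is the erasure probability. For $r$ uniformly sampled coordinates, $q=1-r/d$. For $r$ independent random sign vectors in dimension $d\ge2$, we have $q=2^{-r}$, attained at $v=e_1+e_2$.

Fixed *linear* losses would not suffice for this theorem. Under erasures, a learner could follow a full-information algorithm, multiply its play in round $t\ge2$ by $(1-q)^{-(t-2)}$, and play 0 after the first erasure. On a fixed linear sequence this leaves the expected regret unchanged.

## 4. Regret Analysis with Estimated Gradients

### 4.1 Estimators

Besides the variance of an estimate, we must control the chance that it greatly understates the gradient.

**Definition 5.** Let $M,\omega\ge1$ and $\phi:(0,1]\to[0,1]$. The vectors $\hat g_t$ form an *$(M,\omega,\phi)$-estimator* if, conditionally on the past, $w_t$ and $g_t$,
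$$\mathbb E\hat g_t=g_t,\qquad\|\hat g_t\|\le M\|g_t\|,\qquad\mathbb E\|\hat g_t\|^2\le\omega\|g_t\|^2,$$
and $\Pr(\|\hat g_t\|\le\epsilon\|g_t\|)\le\phi(\epsilon)$ whenever $g_t\ne0$. We define
$$\pi_\phi(J)=\prod_{i\ge1:\ \rho^i\le J}\phi(\rho^i/J).$$

### 4.2 The Escrow algorithm

We use FreeRange (Mhammedi and Koolen, 2020, Section 3.1) as a base algorithm. Before round $t$ it receives a hint $h_t$, where the hints are positive and nondecreasing. It then outputs $x_t$ and receives a gradient $v_t$ with $\|v_t\|\le h_t$. For a universal constant $C$ and all $u$,
$$\sum_{t\le T}v_t\cdot(x_t-u)\le C\Big(\|u\|\sqrt{\Lambda\textstyle\sum_t\|v_t\|^2}+h_T\|u\|\Lambda+h_T\Big).\tag{2}$$
Their statement has $\log_+(2(T+1)^3\|u\|)$ in place of $\Lambda$. That quantity is $O(\Lambda)$ when $\|u\|\ge T^{-3/4}$, and otherwise their whole bound is $O(h_T)$.

Our algorithm confines the base algorithm to a ball. When a gradient pushes outward against the boundary, the learner makes a gain that the base algorithm never sees. The ball doubles only after these gains can pay for a jump by a prescribed factor $\tau_j$.

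> **Escrow.** Input: tolerances $\tau_0,\tau_1,\ldots\ge1$.
>
> Play $w_1=0$. Set the scale $H_1=\|g_1\|$, the level $j=0$, and $Q=0$. For $t=2,3,\dots$:
>
> 1. Send the hint $H_{t-1}$ and receive $x_t$. Put $j_t=j$, and play the projection $w_t$ of $x_t$ onto the ball of radius $2^j$ about the origin. Receive $\hat g_t$.
> 2. If $\|\hat g_t\|>H_{t-1}$, call the round an *overflow*. Let $H_t$ be the least number $2^iH_1$, with $i$ an integer, that is at least $\|\hat g_t\|$. Send $v_t=0$, and reset $j=Q=0$.
> 3. Otherwise let $H_t=H_{t-1}$. Put $z_t=x_t/\|x_t\|$ if $w_t\ne x_t$, and $z_t=0$ if not. Put $p_t=\max(0,-\hat g_t\cdot z_t)$, send $v_t=\hat g_t+p_tz_t$, and add $p_t$ to $Q$. If now $Q\ge4\tau_jH_t$, increase $j$ by one and reset $Q=0$.

With $\tau_{-1}=0$, define the *debt*
$$\mathcal D=\sum_{\text{overflows }t\le T}2^{j_t}\big(H_t-\tau_{j_t-1}H_{t-1}\big).$$
A term is positive only when the jump in scale exceeds the tolerance already paid for.

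**Theorem 6.** There is a universal constant $C$ such that Escrow, with any $(M,\omega,\phi)$-estimator, satisfies
$$\mathbb ER_T(u)\le CL\|u\|\Big[\sqrt{\omega T\Lambda}+M\min\Big(T,\ \Lambda+\sum_{j:\,2^j<2\|u\|}\tau_j\Big)\Big]+CML+\mathbb E\mathcal D.\tag{3}$$
On $\rho$-slow losses,
$$\mathbb E\mathcal D\le4ML\Big(1+\sum_{j\ge0:\ \tau_j\le T}2^{j+1}\pi_\phi(\tau_j/2M)\Big).\tag{4}$$

Each term in (4) is a radius multiplied by the chance of hiding a jump that the learner cannot afford at that radius. The lower bounds have the same form.

## 5. Optimal Algorithms

We now supply the estimators. The bandit estimator follows the perturbation method of Abernethy et al. (2008), which Jacobsen et al. (2026) study on unbounded domains.

**Proposition 7.** Chosen measurements and bandit feedback admit estimators with $M,\omega=O(d/r)$ and $\phi(\epsilon)=\min(1,2\epsilon)^r$, so that $\pi_\phi(J)=\Pi(J/2)^r$. Random sketches admit an estimator with finite $M,\omega$ and $\lim_{\epsilon\to0}\phi(\epsilon)=q$.

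*Proof.* For chosen measurements, draw $A_t$ uniformly and put $\hat g_t=(d/r)A_tg_t$. This is unbiased, with $M=\omega=d/r$. For a unit vector $v$ and $\beta<1$, Dasgupta and Gupta (2003, Lemma 2.2) give $\Pr(\|A_tv\|^2\le\beta r/d)\le(e\beta)^{r/2}$. Take $\beta=\epsilon^2r/d$.

For bandit feedback, draw $\theta_t$ uniformly from the unit ball and put $\lambda_t=\sqrt d(1+\|w_t\|)$. Play $\tilde w_t=w_t+\lambda_t\theta_t$ in place of $w_t$, which does not change the expected loss. Put
$$\hat g_t=\frac{d+1}{\lambda_t}\,(g_t\cdot\tilde w_t)\,\frac{\theta_t}{\|\theta_t\|}.$$
Since $\mathbb E[\theta_t\theta_t^\top/\|\theta_t\|]=I/(d+1)$, this is unbiased, with $M=2(d+1)$ and $\omega=3(d+1)$. A coordinate of $\theta_t$ has density at most $d/2$, because the ball contains the double cone over its equator. Hence $\Pr(\|\hat g_t\|\le\epsilon\|g_t\|)\le\epsilon$.

For random sketches, $\Sigma=\mathbb EA_t$ is invertible because $q<1$. Put $\hat g_t=\Sigma^{-1}A_tg_t$. This is unbiased, with $M=\|\Sigma^{-1}\|$ and $\omega=M^2$. Since $\Sigma\preceq I$, we may take $\phi(\epsilon)=\sup_{\|v\|=1}\Pr(\|A_tv\|\le\epsilon)$, which is at least $q$.

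Suppose that $\Pr(\|A_tv_n\|\le\epsilon_n)\ge q+\delta$ for unit vectors $v_n$, some $\delta>0$, and $\epsilon_n\to0$. Pass to a subsequence with $v_n\to v$. Then $\Pr(\|A_tv\|\le\epsilon_n+\|v-v_n\|)\ge q+\delta$ for all $n$. So $\Pr(A_tv=0)\ge q+\delta$, a contradiction. ∎

For a nondecreasing $f\ge0$, choose
$$\tau_j=1+f(2^{j-1})/(j+1)^2.\tag{5}$$
The sum in (3) is then at most $2f(\|u\|)+O(\Lambda)$, so Escrow has overhead $f$.

**Theorem 8.** With these estimators and tolerances, Escrow matches Theorems 3 and 4 without knowing $\rho$.

1. In the setting of Theorem 3 with $\gamma\in(1/2,1]$, its penalty is bounded for every $\rho$, and $\log P(\infty)\le(1+o(1))\Gamma(\rho)$.
2. In that setting with $\gamma=1/2$, its penalty is bounded whenever $\log\rho<rk^2/2$.
3. In the setting of Theorem 4, its penalty is bounded if $k\alpha>1$. Otherwise $P(T)\le T^{1/k-\alpha+o(1)}$.

The choice of measurement thus matters beyond its variance. Take $\rho=4$ and one directional derivative per round, and require a bounded penalty. With a uniformly random direction, the extra regret is $L\|u\|^{1+o(1)}$. With a random sign vector, the threshold is $L\|u\|^3$.

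## 6. Growth over a Sliding Window

The hidden climb works because the running maximum never forgets. Call the losses *$(\rho,W)$-slow* if, for $t\ge2$, the norm $\|g_t\|$ is at most $\rho$ times the largest norm among the previous $W$ gradients. In this section, rates and penalties refer to this smaller class.

**Theorem 9.** Consider chosen measurements or bandit feedback, and let $\gamma\in(1/2,1]$.

1. For $k\ge1$, Escrow with $\tau_j=k^2(j+1)^{2\gamma-1}$ has rate $Ck\sqrt T\log^\gamma(e+Tx)$. For all $\rho$, all $W$, and all integers $h\ge1$, its penalty satisfies
$$P(\infty)\le C\,2^h\exp\Big[\Big(\frac{C(2^h\rho+W/h)}{k^2}\Big)^{1/(2\gamma-1)}\Big].$$
Here $C$ depends only on $d$.
2. Fix $\rho>1$ and $K$. Any algorithm with rate $K\sqrt T\log^\gamma(e+Tx)$ has $\log P(\infty)=\Omega\big((W/\log W)^{1/(2\gamma-1)}\big)$ as $W\to\infty$.

When $W\le\rho$, taking $h=1$ recovers the form of (1) from a single number per round. For fixed $\rho$, taking $h=\lceil\frac12\log_2W\rceil$ matches part 2. So under partial feedback, a window of length $W$ costs as much as a jump by a factor $W/\log W$.

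## 7. Conclusions

Slow growth of the running maximum gives a logarithmic dependence on the comparison point only if the learner can observe that growth. Under partial feedback, the optimal trade-off is set by the probability that a climb goes unseen. We have computed its leading exponent for chosen measurements, bandit feedback, and sketches with $0<q<1$.

One nonlinear measurement removes the difficulty. If the learner is also told $\|g_t\|$, it can append a coordinate $\pm\|g_t\|$, with a random sign, to its estimate. The extended estimates are unbiased for $(g_t,0)$ and are surely $(M+1)\rho$-slow, so (1) applies to them.

Our results concern expected regret, and we have not optimized their dependence on $d$. We leave open whether the penalty is bounded in the boundary cases $\log\rho=rk^2/2$ and $k\alpha=1$. The analogue of Theorem 9 for erasures is also open.

## Appendix A. Lower Bound Proofs

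### A.1 Hiding a jump

Call a loss sequence *legal* if it satisfies the growth condition in force.

Let $J\ge2$ be an even integer. A *schedule* consists of a first round, at most $J$ *decoy* rounds, and $J/2$ *bait* rounds, in a fixed order. It therefore has at most $2J$ rounds. The first loss is $\pm w^{(1)}$, with a random sign. All bait rounds use one fixed loss whose reported subgradients have norm 1.

The decoy losses are linear. Their gradients are drawn in advance from one of two laws, which define the *quiet* world and the *loud* world. Each law is invariant under changing the sign of any one gradient. The first round and the decoys therefore contribute zero to the expected regret against any fixed $u$.

The learner's *view* consists of its random seed, the projections, and all its feedback. Let $\mu_0$ and $\mu_1$ be the laws of the view in the quiet and loud worlds, with expectations $\mathbb E_0$ and $\mathbb E_1$.

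**Definition 10.** A schedule *hides $J$ with probability $\pi\in(0,1]$* if the following hold.

1. In the quiet world the sequence is legal and all gradient norms are at most 1.
2. In the loud world all gradient norms are at most $J$. The sequence is legal if it is stopped at any bait round and that round's gradient is given norm $J$.
3. For every learner and bait loss there is an event $\mathcal T$ with $\mu_0(\mathcal T)\ge3/4$ such that $\mu_1(\mathcal S)\ge\pi\mu_0(\mathcal S\cap\mathcal T)$ for all events $\mathcal S$.

Let $\xi_0$ be uniform in the ball of radius $1/2$. For $s\ge1$, let $\xi_s$ be uniform on the sphere of radius $s$. There is a constant $C_d\ge1$ such that every projection $A$ of rank $r<d$ satisfies
$$\operatorname{Law}(A\xi_s)\ge(C_ds)^{-r}\operatorname{Law}(A\xi_0).\tag{6}$$
This is trivial for $r=0$. For $r\ge1$, the vector $A\xi_0$ has a bounded density supported on $\|y\|\le1/2$. The density of $A\xi_s$ is $c_{d,r}s^{-r}(1-\|y\|^2/s^2)^{(d-r-2)/2}$, which is at least a constant times $s^{-r}$ on that set.

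Call a schedule *spherical* if its decoys are independent, distributed as $\xi_0$ in the quiet world and as $\xi_s$, for prescribed radii $s$, in the loud world. Under chosen measurements or bandit feedback, condition on the view so far. A bait round then has the same law in both worlds, and (6) applies to each decoy. So condition 3 holds with $\mathcal T$ the sure event and
$$\pi=\prod_{\text{decoys}}(C_ds)^{-r}.\tag{7}$$

**Lemma 11.** For $\rho$-slow losses and all large even $J$, there are schedules that hide $J$ with the following probabilities.

- (a) For chosen measurements or bandit feedback, $\pi\ge\Pi(C_dJ)^r$, using a spherical schedule. This only requires $\log_\rho J\le J$.
- (b) For random sketches and any fixed $q'\in(0,q)$, $\pi\ge(q')^{\log_\rho J}$.
- (c) For random sketches with $\Pr(A_t\ne I)>0$, $\pi\ge\exp(-O(\log^2J))$.

*Proof.* Let $m=\lfloor\log_\rho J\rfloor$ and $s_i=J\rho^{-i}$. Since $1\le s_m<\rho$, the norms $1,s_m,\dots,s_1,J$ form a legal climb. In each schedule, all decoys precede the bait.

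(a) Use $m$ decoys with radii $s_m,\dots,s_1$. By (7), $\pi=\prod_{i=1}^m(\rho^i/C_dJ)^r\ge\Pi(C_dJ)^r$.

(b) Choose a unit vector $v$ with $\eta=\Pr(A_tv=0)-q'>0$. Use $m$ blocks of $\lceil m/\eta^2\rceil$ decoys each, which is $O(\log^2J)$ decoys in total. Quiet decoys are zero. In the loud world, one uniformly chosen round of each block carries the next step $\pm s_iv$ of the climb, and the other decoys are zero.

Let $\mathcal T$ be the event that $A_tv=0$ in at least a fraction $q'$ of every block. Chebyshev's inequality and a union bound give $\mu_0(\mathcal T)\ge3/4$. Condition on the seed and on projections in $\mathcal T$. With probability at least $(q')^m$, every step of the climb falls in a round with $A_tv=0$, and then the two views coincide.

(c) Repeat (b) with the event $A_t\ne I$ and a positive $q'$ below its probability. Use independent copies of $\xi_0$ in place of the zeros, and $\xi_{s_i}$ in place of $\pm s_iv$. Applying (6) to the chosen rounds gives $\pi\ge(q')^m(C_dJ)^{-dm}$. ∎

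### A.2 From a hidden jump to a penalty

**Lemma 12.** Suppose that a schedule hides $J$ with probability $\pi$. Under bandit feedback, suppose also that it is spherical, with $\pi$ as in (7). If an algorithm has rate $B$ and penalty $P$, and $x>0$ satisfies $B(2J,x)\le J/32$, then
$$P(2J)\ge\pi x/16.$$

*Proof.* We may assume $P(2J)<x/16$. In the quiet world $L=1$, so the expected regret against $xe_1$ is at most $xJ/32+x/16\le(J/2)(x/8)$.

*Chosen measurements and random sketches.* Use the bait $|w^{(1)}-x|$. At a kink, report a subgradient of maximal norm. Some bait round $t$ has $\mathbb E_0|w_t^{(1)}-x|\le x/8$, and Markov's inequality gives $\mu_0(w_t^{(1)}\ge x/2)\ge3/4$. By condition 3, $\mu_1(w_t^{(1)}\ge x/2)\ge\pi/2$.

Put $a_t=\mathbb E_1|w_t^{(1)}|$, and let $t^*$ maximize $a_t$ over the bait rounds. Then $a_{t^*}\ge\pi x/4$. In the loud world, replace the loss of round $t^*$ by $J|w^{(1)}|$ and stop. Each earlier bait round $t$ contributes at least $-a_t$ to the expected regret against 0. Therefore
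$$J\,P(2J)\ge\mathbb ER_{t^*}(0)\ge Ja_{t^*}-(J/2)a_{t^*}\ge\pi xJ/8.$$

*Bandit feedback.* Use the linear bait $-w^{(1)}$. Some bait round then has $\mathbb E_0w_t^{(1)}\ge7x/8$.

In a decoy round, let $y=g_t\cdot w_t/\|w_t\|$, or $y=g_t\cdot e_1$ if $w_t=0$. Together with $w_t$, this number determines the feedback. Given the past and $w_t$, it has a fixed density $\nu_0$ in the quiet world and a fixed density $\nu_s\ge\nu_0/(C_ds)$ in the loud world. After each decoy, let the loud adversary stay active with probability $\nu_0(y)/(C_ds\,\nu_s(y))$. Otherwise it plays zero losses from then on.

Let $\pi_t\ge\pi$ be the product of $1/(C_ds)$ over the decoys before round $t$. By induction on $t$, the law of the view before round $t$, restricted to the event that the adversary is active, is $\pi_t$ times the quiet law. Put
$$a_t=\mathbb E[w_t^{(1)};\text{active}]=\pi_t\,\mathbb E_0w_t^{(1)},$$
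and let $t^*$ maximize $a_t$ over the bait rounds. Then $a_{t^*}\ge7\pi x/8$. In round $t^*$, an active adversary plays $Jw^{(1)}$. As before, $J\,P(2J)\ge\mathbb ER_{t^*}(0)\ge(J/2)a_{t^*}$. ∎

### A.3 Evaluating the frontier

Write $\ell=\log\rho$ and $S(z)=\sum_{i\ge1}(z-i\ell)_+$, so that $\Pi(J)=e^{-S(\log J)}$. Comparison with an integral gives, for $z\ge0$,
$$z^2/2\ell-z\le S(z)\le z^2/2\ell.\tag{8}$$
Define $G_k(\rho)=\sup_{y\ge0}\,[\,y-rS(ky^\gamma)\,]$.

**Lemma 13.** For $\gamma\in(1/2,1]$, $G_k(\rho)$ is finite for all $\rho$, and $G_k(\rho)=(1+o(1))\Gamma(\rho)$ as $\rho\to\infty$. For $\gamma=1/2$, it is finite if $\ell<rk^2/2$ and infinite if $\ell>rk^2/2$.

*Proof.* The statements about finiteness follow from (8).

For $1/2<\gamma<1$, the function $y-rk^2y^{2\gamma}/2\ell$ is largest at $y=(\ell/\gamma rk^2)^{1/(2\gamma-1)}$, where it equals $\Gamma(\rho)$. For any $\epsilon>0$ we also have $rky^\gamma\le\epsilon y+C_\epsilon$. Hence (8) gives
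$$\Gamma\le G_k\le(1+\epsilon)^{2\gamma/(2\gamma-1)}\Gamma+C_\epsilon.$$

For $\gamma=1$, the function $z/k-rS(z)$ is concave and piecewise linear. Its breakpoints are $z=m\ell$, where $S(m\ell)=\ell\binom m2$. So $G_k=\Gamma$. ∎

Replacing $k$ by $k'$ multiplies $\Gamma$ by a factor that does not depend on $\rho$ and that tends to 1 as $k'\to k$. It is therefore enough to prove bounds in terms of $G_{k'}$ for $k'$ arbitrarily close to $k$.

### A.4 Proofs of the lower bound theorems

*Proof of Theorem 2.* Let $J$ be the largest even integer not exceeding $T/2$, and put
$$x=\frac1T\Big(\exp\big[(\sqrt T/100k)^{1/\gamma}\big]-e\Big).$$
For large $T$ we have $B(2J,x)\le B(T,x)=T/100\le J/32$. Lemma 11(a) with (8), or Lemma 11(c), gives $\pi\ge\exp(-O(\log^2T))$. Now apply Lemma 12. ∎

*Proof of Theorem 3.* Fix $k'>k$ and $\rho_0>1$, and let $\rho\ge\rho_0$. Put $x=e^y$, and let $J$ be the least even integer that is at least $64Kf(x)$. The function $f$ grows faster than every power of $\log x$. So there is a $y_0$, independent of $\rho$, such that for $y\ge y_0$,
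$$B(2J,x)\le J/32,\qquad\log_\rho J\le J,\qquad\log(C_dJ)\le k'y^\gamma.$$
Lemmas 11(a) and 12 give $\log P(\infty)\ge y-rS(k'y^\gamma)-\log16$ for these $y$. Since $P\ge1$, it follows that
$$\log P(\infty)\ge G_{k'}(\rho)-y_0-\log16.$$
Lemma 13 gives both claims. ∎

*Proof of Theorem 4.* Let $J$ be the largest even integer not exceeding $T/2$. Put $x=cJ^{1/k}$, with $c$ small enough that $B(2J,x)\le J/32$ for large $T$. Lemmas 11(b) and 12 give $P(T)\ge(c/16)J^{1/k-\log(1/q')/\log\rho}$. Let $q'$ increase to $q$. ∎

*Proof of Theorem 9, part 2.* Put $x=e^y$ with $y=c(W/\log W)^{1/(2\gamma-1)}$, where $c$ is chosen below. Let $J$ be the least even integer that is at least $C_1y^{2\gamma}$. For $C_1$ large in terms of $K$, we have $B(2J,x)\le J/32$ once $W$ is large.

Take the spherical schedule of Lemma 11(a), and insert another decoy of radius $J/\rho$ after every $W-1$ bait rounds. There are at most $J/W$ such insertions.

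The initial climb has $O(\log W)<W$ rounds. So in the quiet world every window contains a gradient of norm 1. In the loud world, every window after the climb contains a gradient of norm $J/\rho$. Conditions 1 and 2 of Definition 10 therefore hold for $(\rho,W)$-slow losses.

By (7), $\pi\ge\Pi(C_dJ)^r(C_dJ)^{-rJ/W}$. Lemma 12 and (8) give
$$\log P(\infty)\ge y-O(\log^2y)-O\big(y^{2\gamma}\log y/W\big).$$
For small $c$ and large $W$, this is at least $y/2$. ∎

## Appendix B. Proof of Theorem 6

### B.1 The regret bound (3)

Every overflow at least doubles the scale and satisfies $H_t<2\|\hat g_t\|\le2M\|g_t\|$. So $H_T\le2ML$, and the distinct values of the scale sum to at most $2H_T$.

Consider a round $t\ge2$ without overflow. The vector $v_t$ is either $\hat g_t$ or its projection orthogonal to $z_t$. Hence $\|v_t\|\le\|\hat g_t\|\le H_{t-1}$, and the hint is valid. Also $v_t\cdot z_t\ge0$, so $v_t\cdot w_t\le v_t\cdot x_t$. If $p_t>0$, then $w_t=2^{j_t}z_t$. Consequently
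$$\hat g_t\cdot(w_t-u)=v_t\cdot(w_t-u)-p_tz_t\cdot(w_t-u)\le v_t\cdot(x_t-u)+p_t(\|u\|-2^{j_t}).$$
In an overflow round, $\hat g_t\cdot(w_t-u)\le H_t(2^{j_t}+\|u\|)$.

Divide the rounds into *epochs*, each ending with an overflow or at round $T$. Fix an epoch with scale $H$, and let $Q_j$ be the sum of the $p_t$ at level $j$ in that epoch. Since $p_t\le H$, we have $Q_j\le5\tau_jH$ and $\sum_jQ_j\le TH$. A completed level has $Q_j\ge4\tau_jH$, so it lasts at least $4\tau_j$ rounds. Write
$$\sum_jQ_j(\|u\|-2^j)=\sum_jQ_j(\|u\|-2^{j-1})-\sum_jQ_j2^{j-1}.$$
The first sum on the right is at most $H\|u\|N$, where $N=\min\big(T,\,5\sum_{2^j<2\|u\|}\tau_j\big)$. If the epoch ends with an overflow at round $t$, the second sum is at least $2^{j_t}\tau_{j_t-1}H$, because either $j_t=0$ or level $j_t-1$ was completed. Summing over epochs gives
$$\sum_{t=2}^T\hat g_t\cdot(w_t-u)\le\sum_{t=2}^Tv_t\cdot(x_t-u)+2H_T\|u\|(1+N)+\mathcal D.$$

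Apply (2) to the first sum on the right. By (2) at $u=0$, that sum is also at most $CH_T+TH_T\|u\|$. We may therefore replace the term $H_T\|u\|\Lambda$ in (2) by $H_T\|u\|\min(T,\Lambda)$.

The first round contributes at most $L\|u\|$ to the regret. By convexity and unbiasedness, the expected regret of the other rounds is at most the expectation of the left side above. Finally, $\mathbb E\sqrt{\sum_t\|v_t\|^2}\le L\sqrt{\omega T}$ by Jensen's inequality. This proves (3).

### B.2 The debt bound (4)

Condition on $g_1$, and fix a possible scale $c=2^nH_1$. We claim that for every $J>0$,
$$\Pr\big(\text{some overflow }t\le T\text{ has }H_t=c>2MJ\,H_{t-1}\big)\le\pi_\phi(J).\tag{9}$$
Put $\lambda=c/2M$. We may assume $J\ge\rho$, since otherwise the right side is 1. We may also assume $H_1<\lambda/J$, since otherwise the event is empty.

Let $m=\lfloor\log_\rho J\rfloor$. For $0\le i\le m$, let $\sigma_i$ be the first round whose gradient has norm greater than $\lambda\rho^{-i}$. Then $\sigma_m\ge2$. If $\sigma_i$ is finite, slowness gives $\|g_{\sigma_i}\|\le\lambda\rho^{-(i-1)}$, so $\sigma_i<\sigma_{i-1}$ for $i\ge1$.

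On the event in (9) we have $\|g_t\|>\lambda$, so $\sigma_m<\dots<\sigma_1<\sigma_0\le t$. Every estimate before round $t$ has norm at most $H_{t-1}<\lambda/J$. Hence
$$\|\hat g_{\sigma_i}\|\le(\rho^i/J)\,\|g_{\sigma_i}\|\qquad(i=1,\dots,m).$$
Whether a round equals $\sigma_i$ is decided before its estimate is drawn. Conditioning successively at $\sigma_m,\dots,\sigma_1$ bounds the probability of these $m$ inequalities by $\prod_{i=1}^m\phi(\rho^i/J)$. This proves (9).

A completed level $j$ has $\tau_j\le T$. So the term of $\mathcal D$ for an overflow at round $t$ is at most
$$H_t\Big(1+\sum_{j\ge0:\ \tau_j\le T}2^{j+1}\,\mathbf 1\{H_t>\tau_jH_{t-1}\}\Big).$$
Each scale $c$ is reached by at most one overflow, and the possible scales sum to at most $4ML$. Applying (9) with $J=\tau_j/2M$ gives (4). ∎

## Appendix C. Proofs of the Matching Upper Bounds

*Proof of Theorem 8.* For parts 1 and 2, Theorem 6 and Proposition 7 give
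$$P(\infty)\le C\Big(1+\sum_{j\ge0}2^j\,\Pi(\tau_j/4M)^r\Big),$$
with $C$ independent of $\rho$. Fix $k'\in(0,k)$, and choose $\epsilon>0$ with $k'(1+\epsilon)^\gamma<k$. Put $y_j=(1+\epsilon)j\log2$. By (5), there is a $j_0$ independent of $\rho$ such that $\log(\tau_j/4M)\ge k'y_j^\gamma$ for all $j\ge j_0$. For these $j$,
$$2^j\,\Pi(\tau_j/4M)^r\le2^{-\epsilon j}\exp\big(y_j-rS(k'y_j^\gamma)\big)\le2^{-\epsilon j}e^{G_{k'}(\rho)}.$$
The remaining terms sum to at most $2^{j_0}$. Since $G_{k'}\ge0$, we obtain $\log P(\infty)\le G_{k'}(\rho)+O(1)$. Lemma 13 gives both parts.

For part 3, $\phi(\epsilon)\to q$ implies $\pi_\phi(J)\le J^{-\alpha+o(1)}$. Also $\tau_j=2^{kj+o(j)}$. So the $j$th term in (4) is at most $2^{j(1-k\alpha)+o(j)}$, and only indices $j\le(1/k+o(1))\log_2T$ occur. The sum is bounded if $k\alpha>1$, and is at most $T^{1/k-\alpha+o(1)}$ otherwise. ∎

*Proof of Theorem 9, part 1.* The minimum in (3) is $O(\min(T,k^2\Lambda^{2\gamma}))$, which is $O(k\sqrt T\Lambda^\gamma)$. This gives the rate, and it remains to bound the debt.

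Put $Z=\max(16M\rho2^h,\,W/h)$, and let $j^*$ be the least index with $\tau_{j^*}\ge Z$. Then $j^*\le(Z/k^2)^{1/(2\gamma-1)}$. Define
$$X=\sum_{\text{overflows }t:\ j_t>j^*+h}2^{j_t}H_t,\qquad Y=\sum_{\text{overflows }t:\ j_t>j^*}2^{j_t}H_{t-1}.$$
Since the tolerances increase,
$$\mathcal D\le4ML\,2^{j^*+h}+X-ZY.$$
It therefore suffices to show that $\mathbb EX\le Z\,\mathbb EY$.

Call round $s$ *high* if $j_s>j^*$ and $\|g_s\|>4H_{s-1}$. This is decided before $\hat g_s$ is drawn. By Proposition 7, a high round fails to overflow with conditional probability at most $2H_{s-1}/\|g_s\|$, which is at most $1/2$. Using these two bounds in turn,
$$\mathbb E\sum_{s\text{ high, no overflow}}2^{j_s}\|g_s\|\le2\,\mathbb E\sum_{s\text{ high}}2^{j_s}H_{s-1}\le4\,\mathbb EY.\tag{10}$$

Now take an overflow $t$ counted in $X$. The levels $j_t-h,\dots,j_t-1$ were completed in its epoch, and each lasted at least $W/h$ rounds. So the previous $W$ rounds all lie in this epoch, at levels at least $j_t-h>j^*$. Let $s$ be the one among them with the largest gradient norm. The window condition gives $H_t\le2M\rho\|g_s\|$.

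If $s$ is not high, then $2^{j_t}H_t\le8M\rho\,2^{j_t}H_{t-1}$. If $s$ is high, then it did not overflow, and $2^{j_t}H_t\le2M\rho2^h\,2^{j_s}\|g_s\|$. A round $s$ is used in this way by at most one overflow, the one that ends its epoch. By (10),
$$\mathbb EX\le(8M\rho+8M\rho2^h)\,\mathbb EY\le Z\,\mathbb EY.\qquad∎$$
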